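# The best error attainable by k shrinkage steps over an incoherent dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterated shrinkage algorithms alternate linear maps with element-wise nonlinearities. We determine the smallest mean squared error that $k$ shrinkage steps can reach when every matrix and every shrinkage curve may be fitted to the dictionary, by any off-line computation or training. The result is asymptotic in the dimension. It assumes fixed $k$, layers of linear size, bounded matrix norms and Lipschitz constants, independent centered coefficients drawn from finitely many priors of finite variance, and white Gaussian noise. The dictionary is deterministic, has bounded norm, and satisfies an incoherence condition. For unit-norm tight frames with one prior, and for unions of orthonormal bases with one prior per basis, it suffices that the mutual coherence tends to zero, at any rate. We prove that the optimal error is that of $k$ steps of expectation propagation (also known as OAMP or VAMP), and that every asymptotically optimal scheme has the same output in normalized mean square. For tight frames, this iteration shrinks the same vector as the parallel coordinate descent (PCD) method.

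*Keywords:* Denoising; Shrinkage; Sparsity; Mutual coherence; Coordinate descent; Unrolled networks; Message passing

## 1. Introduction

This work concerns the recovery of a vector $z\in\mathbb R^K$, or of the signal $Az$, from

$$b=Az+n,\tag{1.1}$$

where $A$ is a known $N\times K$ dictionary and $n$ is white Gaussian noise. A standard approach is to minimize $\|Az-b\|^2+\rho(z)$, with a separable penalty $\rho$, by iterated shrinkage.

Elad, Matalon and Zibulevsky [6] studied two such algorithms. For unit-norm atoms, parallel coordinate descent (PCD) shrinks the vector $z+A^T(b-Az)$. The method of separable surrogate functionals (SSF) shrinks $z+\lambda^{-1}A^T(b-Az)$, with $\lambda>\|A\|^2$. They accelerated both by sequential subspace optimization (SESOP). Their rates describe late iterations, but they point out that in denoising the first few iterations are the ones that count, and that these are hard to analyze. In their image experiments, two iterations do nearly all the work.

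This suggests a question about the whole family of such methods: *given the dictionary, what is the best estimate that $k$ shrinkage steps can produce?* Since $A$ is known in advance, an answer must allow the linear maps to be arbitrary functions of $A$. This freedom is used by preconditioners, and by the learned shrinkage networks of Gregor and LeCun [10].

We answer the question for large incoherent dictionaries and independent coefficients, among schemes of fixed depth, linear width, and bounded weights and Lipschitz constants. Let $\hat z_k$ be the output of $k$ steps of expectation propagation. We show that every such scheme $F$ with $k$ shrinkage steps satisfies

$$\mathbb E\|F(b)-z\|^2=\mathbb E\|\hat z_k-z\|^2+\mathbb E\|F(b)-\hat z_k\|^2+o(K),\tag{1.2}$$

and we compute the first term on the right. The same holds for the estimation of $Az$.

The iteration itself is not new. It goes back to Minka [17] and to Opper and Winther [19]. It was developed as OAMP and VAMP, with an error analysis for rotationally invariant random matrices, in [15,20,21]. Dudeja, Sen and Lu [5] extended such analyses to nearly deterministic matrices, assuming random column signs and coherence of order $K^{-1/2+\epsilon}$. First-order dynamics for certain deterministic transforms are computed in [9]. Our error formula needs neither random signs nor a rate of decay.

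The closest lower bounds are those of Celentano, Montanari and Wu [2] and of Montanari and Wu [18]. They prove that message passing is optimal, at each iteration, among methods that multiply by a random matrix with independent entries and are otherwise independent of it. For a spiked matrix model, Dudeja, Liu and Ma [4] also allow spectral functions of the matrix. Fu, Jones, Sohn and Wein [7] treat polynomial estimators in the spiked Wigner model. All these arguments average over the matrix. Here the weights may encode the entire dictionary, so we use only the randomness of the signal and the noise.

For learned networks, Borgerding, Schniter and Rangan [1] found numerically that training the matrices and curves of a VAMP-like network reproduces VAMP. Karan et al. [13] proved that training the denoisers of an unrolled message passing network recovers the Bayes denoisers. Liu et al. [14] bounded the convergence rate of a class of soft-thresholding networks. Identity (1.2) accounts for the finding of [1] at the level of the computed function. To our knowledge, no exact lower bound at each depth was known for freely chosen weight matrices.

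The paper proceeds as follows. Section 2 defines the model and the schemes. Section 3 presents the reference iteration and its error. Section 4 establishes its optimality and draws the consequences for PCD, SSF and SESOP. Complete proofs are in the appendices.

## 2. Iterated shrinkage schemes

### 2.1. Formulation

We consider a sequence of problems (1.1) with $K\to\infty$ and $n\sim\mathcal N(0,\sigma^2I)$, for a fixed $\sigma>0$. The letter $B$ denotes a constant that does not vary along the sequence. A matrix is *bounded* if, for some such $B$, it has at most $BK$ rows and columns and spectral norm at most $B$. We assume:

**(D0)** $A$ is deterministic and bounded, and its atoms satisfy $\|a_j\|\ge1/B$.

**(D1)** The atoms are divided into a fixed number of groups. The entries of $z$ are independent of each other and of $n$. Those in group $l$ have a fixed law $\pi_l$, with mean zero and finite positive variance.

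Ternary, Bernoulli–Gaussian and Laplacian priors are all allowed. Let $P$ be a positive diagonal matrix that is constant on each group, and put

$$C(P)=(\sigma^{-2}A^TA+P)^{-1}.$$

Let $\bar C(P)$ be the diagonal matrix obtained by averaging the diagonal of $C(P)$ over each group. For a $K\times K$ matrix $X$, write

$$\mu(X)=\frac1K\sum_j\max_i|X(j,i)|.$$

Our incoherence assumption is:

**(D2)** $\mu\big(C(P)-\bar C(P)\big)\to0$ for every fixed choice of the group values of $P$.

A *scheme of depth $k$* is a map $F$ of the form

$$u_t=V_tb+\sum_{1\le s<t}W_{ts}y_s,\qquad y_t=\varphi_t(u_t)\quad(1\le t\le k),\qquad F(b)=Vb+\sum_{s=1}^kW_sy_s.\tag{2.1}$$

All the matrices are bounded. Each $\varphi_t$ acts element-wise, possibly by a different curve in each entry. Each curve is $B$-Lipschitz and has magnitude at most $B$ at zero. Subject to these bounds, *the matrices and curves may depend in any way on $A$, on $\sigma$ and on the priors*.

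With prescribed bounded step sizes and a zero start, $k$ iterations of PCD or SSF for the $l_1$ penalty form a scheme of depth $k$. So do their versions with memory or bounded preconditioners, and learned networks that obey the bounds.

### 2.2. Incoherent dictionaries

Let $A$ be either a unit-norm tight frame with one group, or a union of $L$ orthonormal bases with one group per basis. In both cases $AP^{-1}A^T=\kappa I$ for a scalar $\kappa$, and the Woodbury identity gives

$$C(P)=P^{-1}-\frac{P^{-1}A^TAP^{-1}}{\sigma^2+\kappa}.\tag{2.2}$$

Thus (D2) says that $\mu(A^TA-I)\to0$. This is weaker than vanishing mutual coherence. It holds, for example, for spikes and cosines.

Next, take one group, and let $A$ satisfy (D0) with $A^TA=O\Lambda O^T$, where $O$ is uniform on $SO(K)$ and independent of the diagonal matrix $\Lambda$. Given $\Lambda$, each entry of $C(P)$ is a Lipschitz function of $O$, and the mean of $C(P)$ is a multiple of $I$. By concentration on $SO(K)$ [16], an entry deviates from its mean by $t$ with probability at most $2e^{-cKt^2}$. Hence (D2) holds for almost every realization of a sequence indexed by $K$. This includes Gaussian matrices with fixed $N/K$. Our theorems apply to each such realization, with weights chosen after $A$ is drawn.

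## 3. The reference iteration

### 3.1. Formulation

This subsection recalls the iteration of [15,17,19,20], with its variances computed off-line. For independent $Z\sim\pi_l$ and $\xi\sim\mathcal N(0,1/\gamma)$, let

$$\eta_l(r;\gamma)=\mathbb E[Z\mid Z+\xi=r],\qquad \mathrm{mmse}_l(\gamma)=\mathbb E\big(\eta_l(Z+\xi;\gamma)-Z\big)^2.$$

These functions are applied entry by entry, each entry using the prior of its group. Start from $\bar z_0=0$ and $P_0=\operatorname{diag}(1/\operatorname{Var}z(j))$. For $k\ge0$, set

$$C_k=C(P_k),\qquad D_k=\bar C(P_k)^{-1},\qquad \hat z_k=C_k(\sigma^{-2}A^Tb+P_k\bar z_k).\tag{3.1}$$

For $k\ge1$, set

$$\Gamma_k=D_{k-1}-P_{k-1},\qquad r_k=\Gamma_k^{-1}(D_{k-1}\hat z_{k-1}-P_{k-1}\bar z_{k-1}),\tag{3.2}$$

$$\Omega_k=\mathrm{mmse}(\Gamma_k),\qquad P_k=\Omega_k^{-1}-\Gamma_k,\qquad \bar z_k=P_k^{-1}\big(\Omega_k^{-1}\eta(r_k;\Gamma_k)-\Gamma_kr_k\big).\tag{3.3}$$

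The diagonal matrices $D_k,\Gamma_k,\Omega_k,P_k$ and their inverses are bounded. Indeed, comparison with the best linear estimator gives $P_k\succeq P_0$. By the Schur complement formula,

$$\frac1{C_k(j,j)}-P_k(j,j)=a_j^T\Big(\sigma^2I+\sum_{i\ne j}\frac{a_ia_i^T}{P_k(i,i)}\Big)^{-1}a_j.$$

By (D0), this number lies in a fixed compact interval of $(0,\infty)$. The diagonal entries of $\Gamma_{k+1}$ lie in the same interval, on which $\mathrm{mmse}_l$ is positive and continuous.

For a bounded prior, the derivatives $\eta'=\gamma\operatorname{Var}(Z\mid r)$ and $\eta''=\gamma^2\mathbb E[(Z-\eta)^3\mid r]$ are bounded. In that case $\hat z_k$ is itself a scheme of depth $k$, with $y_t=\bar z_t$.

### 3.2. Asymptotic error

We estimate $Hz$ for a bounded matrix $H$. The choice $H=I$ is coefficient recovery, and $H=A$ is denoising.

**Theorem 3.1.** *Assume (D0)–(D2). For every fixed $k\ge0$ and every bounded $H$,*

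$$\mathbb E\|H\hat z_k-Hz\|^2=\operatorname{tr}(HC_kH^T)+o(K).$$

**Proof.** We first show that any linear combination of the entries of a smooth scheme, with coefficients of bounded norm, is nearly a Gaussian variable plus a few individual entries. For the entries of $r_k-z$, the individual terms vanish. This determines the covariance of the error up to a matrix of Frobenius norm $o(\sqrt K)$. Smoothness is then removed by approximation. The details are in Appendices A, B and D. □

## 4. Optimality

### 4.1. The main theorem

**Theorem 4.1.** *Assume (D0)–(D2). For every fixed $k\ge0$, every bounded $H$, and every sequence of schemes $F$ of depth $k$,*

$$\mathbb E\|F(b)-Hz\|^2=\operatorname{tr}(HC_kH^T)+\mathbb E\|F(b)-H\hat z_k\|^2+o(K).\tag{4.1}$$

*Conversely, for each $\epsilon>0$ there are schemes of depth $k$, with $B$ depending on $\epsilon$, whose error is at most $\operatorname{tr}(HC_kH^T)+\epsilon K+o(K)$. For bounded priors one may take $\epsilon=0$.*

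**Proof.** We show, one layer at a time, that $\hat z_k-z$ is asymptotically uncorrelated with the first $k$ layers of any scheme. An entry of a layer turns out to depend on a coefficient $z(j)$ only through Gaussian observations of it. For these observations $r_k(j)$ is a sufficient statistic, so the entry is orthogonal to the error of the posterior mean. The details are in Appendices C and D. □

Since the sequence of schemes is arbitrary, the term $o(K)$ in (4.1) is uniform over schemes with the same $B$.

### 4.2. Line search and subspace optimization

PCD and SESOP choose a few scalars from the data. These do not help, even if they are chosen with knowledge of $z$.

**Corollary 4.2.** *Assume (D0)–(D2), and let $H$ be bounded. Let $F_\alpha$, for $\alpha\in[-B,B]^d$ with $d$ fixed, be schemes of fixed depth $k$ with a common bound $B$. Suppose that*

$$\|F_\alpha(b)-F_{\alpha'}(b)\|\le B\|\alpha-\alpha'\|(\|b\|+\sqrt K).$$

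*Then $\mathbb E\inf_\alpha\|F_\alpha(b)-Hz\|^2\ge\operatorname{tr}(HC_kH^T)-o(K)$.*

**Proof.** For fixed $\alpha$, the quantity $X_\alpha=\|F_\alpha(b)-Hz\|/\sqrt K$ is an $O(K^{-1/2})$-Lipschitz function of $(z,n)$. Its variance tends to zero. This follows from (A.1) for smooth priors, and then from the coupling of Appendix D for general ones. By (4.1),

$$X_\alpha\ge\big(\operatorname{tr}(HC_kH^T)/K\big)^{1/2}-o(1)$$

with probability tending to one. Apply this on a finite $\epsilon$-net of parameters, use that $\|b\|/\sqrt K$ is bounded in probability, and let $\epsilon\to0$. □

For the $l_1$ penalty or its smoothed version, this covers PCD, SSF with line search, PCD-SESOP-$M$ and SSF-SESOP-$M$ of [6], started at zero, as long as their search coefficients stay bounded.

### 4.3. Relation to PCD and SSF

For tight frames the optimum is given by a scalar recursion.

**Corollary 4.3.** *Let $A$ have unit-norm atoms, with $AA^T=LI$ for a fixed $L>1$ and $\mu(A^TA-I)\to0$. Assume (D1) with a single prior of variance $v_0$. Define*

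$$\tau_k^2=\sigma^2+(L-1)v_{k-1},\qquad \frac1{v_k}=\frac1{\mathrm{mmse}(\tau_k^{-2})}-\frac1{\tau_k^2}.\tag{4.2}$$

*The infimum, over sequences of schemes of depth $k$, of the asymptotic value of $\mathbb E\|F(b)-Az\|^2/N$ is*

$$\frac{Lv_k\,\sigma^2}{Lv_k+\sigma^2}.\tag{4.3}$$

*This error is reached by the iteration*

$$r_k=\bar z_{k-1}+A^T(b-A\bar z_{k-1}),\qquad \bar z_k=\eta(r_k)+\frac{v_k}{\tau_k^2}\big(\eta(r_k)-r_k\big),\tag{4.4}$$

*where $\eta=\eta(\cdot\,;\tau_k^{-2})$, with output $A\bar z_k+\frac{Lv_k}{Lv_k+\sigma^2}(b-A\bar z_k)$. If the prior is not Gaussian, (4.3) is strictly decreasing in $k$.*

**Proof.** Substitute $P_k=I/v_k$ and (2.2), with $\kappa=Lv_k$, into (3.1)–(3.3). This gives (4.2), (4.4) and the stated output, and shows that $\operatorname{tr}(AC_kA^T)/N$ equals (4.3). Theorems 3.1 and 4.1 now apply.

For the last claim we use $\mathrm{mmse}'(\gamma)=-\mathbb E[\operatorname{Var}(Z\mid Z+\xi)^2]$ from [11]. By Jensen's inequality, $1/\mathrm{mmse}(\gamma)-\gamma$ has positive derivative unless the posterior variance is constant. In that case $\eta$ is affine, so the log-density of $Z+\xi$ is quadratic and $Z$ is Gaussian. The function $1/\mathrm{mmse}(\gamma)-\gamma$ is also at least $1/v_0$ on $(0,\infty)$. Hence $v_1<v_0$, and $v_{k+1}<v_k$ by induction. □

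The best SNR improvement after $k$ shrinkage steps is therefore $10\log_{10}(1+\sigma^2/(Lv_k))$ dB.

In [6, Section 3.4] it is observed that, for a union of $L$ bases, the SSF step is $L$ times shorter than the PCD step, and their comparison is left to experiment. In (4.4), the optimal iteration shrinks exactly the PCD vector. It then extrapolates along $\eta(r_k)-r_k$ by a precomputed amount, in place of a line search.

Some bound on the size of a scheme is necessary. For a fixed dictionary, one layer of unlimited size approximates any square-integrable function of $b$ [12], including the output of $k+1$ steps of (4.4).

## 5. Conclusion

For incoherent dictionaries and independent coefficients, we found the best asymptotic error of $k$ shrinkage steps with bounded weights and linear width, and showed that the optimal estimator is essentially unique. Within this class, neither preconditioning nor training improves on expectation propagation.

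The result has three main limitations. The depth is fixed. The proof gives no rate for the term $o(K)$. Coherent frames, such as undecimated wavelets, and dependent coefficients are not covered, so the theorem does not apply directly to the image experiments of [6].

## Appendix A. The structure of a smooth scheme

Appendices A–C treat the *smooth case*, defined by two conditions:

- $z(j)=\psi_l(g(j))$ in group $l$, where $g$ is standard Gaussian and $\psi_l\in C^2$ is bounded, with bounded first and second derivatives.
- The curves of the scheme are $C^2$, with uniformly bounded second derivatives.

The letter $c$ denotes constants that do not vary along the sequence. Derivatives are taken in $(z,n)$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}X\le c\,\mathbb E\|\nabla X\|^2.\tag{A.1}$$

**Limits.** To avoid repeated extraction of subsequences, we take all limits along a fixed free ultrafilter on the sequence of problems. Bounded numbers then converge, as do tight laws. Functions with bounded Lipschitz constants and bounded values at zero converge locally uniformly. A bounded sequence that tends to zero along every free ultrafilter tends to zero in the ordinary sense, so our final statements hold in that sense.

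Vectors and indices may vary along the sequence. Along the ultrafilter, each index lies in a definite group, and two indices are either equal or distinct.

**Vectors and matrices.** Deterministic coefficient vectors always have bounded Euclidean norm, and $e_j$ denotes a coordinate vector.

- A vector $w$ is *flat* if $\|w\|_\infty\to0$.
- An index $j$ is a *peak* of $w$ if $\lim|w(j)|>0$.
- A vector is *peaked* if, for every $\epsilon>0$, its limiting distance from its restriction to some finite set of peaks is below $\epsilon$.
- A bounded matrix $\Delta$ is *negligible* if $\|\Delta\|_F^2=o(K)$. We write $X\approx Y$ if $X-Y$ is negligible.

A property holds for *almost every* (a.e.) $w$ if there is a negligible $\Delta$ such that it holds whenever $\|\Delta w\|\to0$. For an index $j$ this refers to $w=e_j$.

Finitely many such statements can be combined by stacking their matrices. If a property holds a.e. and $X$ is bounded, then it holds at $Xw$ for a.e. $w$, because $\Delta X$ is negligible.

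**Lemma 1.**

*(a) Every $w$ splits as $w^\sharp+w^\flat$, where $w^\flat$ is flat and $w^\sharp$ is a peaked restriction of $w$.*

*(b) Let $\Delta$ be negligible. For a.e. $w$, we have $\Delta w^\sharp\to0$, $\Delta w^\flat\to0$, and $\Delta e_j\to0$ at every peak $j$ of $w$.*

*(c) Let $X$ be bounded. Suppose there are negligible $\Delta_1,\Delta_2$ such that $e_i^TXw\to0$ whenever $\Delta_1e_i\to0$, $\Delta_2w\to0$, and $w$ is flat or a coordinate vector. Then $X$ is negligible.*

**Proof.** (a) This is the usual profile decomposition. Pad $w$ with zeros, and let $\lambda_i$ be the limit of its $i$th largest magnitude. Then $\sum\lambda_i^2<\infty$. Let $m\le K$ be the largest integer for which the $m$ largest squared entries sum to at most $\sum_i\lambda_i^2+1/m$. Every fixed integer qualifies along the ultrafilter, so $m\to\infty$.

Let $w^\sharp$ keep these $m$ entries. The others have magnitude at most $\|w\|/\sqrt m$, so $w^\flat$ is flat. For fixed $m_0$, the entries of $w^\sharp$ beyond the first $m_0$ have squared norm at most $\sum_{i>m_0}\lambda_i^2+o(1)$. Thus $w^\sharp$ is peaked.

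(b) Put $\theta=(\|\Delta\|_F^2/K)^{1/4}\to0$. The set $\{j:\|\Delta e_j\|>\theta\}$ has at most $\theta^2K$ elements, so the coordinate projection $\Pi$ onto it is negligible. Suppose $\Delta w\to0$ and $\Pi w\to0$. No peak of $w$ lies in this set, so $\Delta e_j\to0$ at every peak. Hence $\Delta w^\sharp\to0$, and by subtraction $\Delta w^\flat\to0$.

(c) By (a), (b) and linearity, there is a negligible $\Delta_3$ such that $e_i^TXw\to0$ whenever $\Delta_1e_i\to0$ and $\Delta_3w\to0$. If $X$ is not negligible, at least $cK$ of its rows have norm at least $c$, for some $c>0$. Since

$$\sum_i\big(\|\Delta_1e_i\|^2+\|\Delta_3X^Te_i\|^2\big)=o(K),$$

one of these rows makes both terms tend to zero. Taking $w=X^Te_i$ gives $\|X^Te_i\|^2\to0$, a contradiction. □

**Random variables.** A *variable* is a real function of $(z,n)$ with bounded Lipschitz constant. By Gaussian concentration its centered moments are bounded, so second moments pass to limits in law. Statements about limiting laws refer to centered variables. Write

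$$\langle X,Y\rangle=\lim\operatorname{Cov}(X,Y).$$

Orthogonality and approximation refer to this semi-inner product. By (A.1), all covariance matrices between the layers of schemes, $z$ and $n$ are bounded.

A $C^2$ variable $G$ is *diffuse* if

$$\mathbb E\|\nabla^2G\|^4\to0\qquad\text{and}\qquad\mathbb E\|\nabla_zG\|_\infty\to0,$$

where the first norm is spectral. Let $\mathcal G$ be the linear space of variables that can be approximated arbitrarily well by diffuse ones. It contains $w^Tn$ for all $w$, and $w^Tz$ for flat $w$.

**Lemma 2.** *Finitely many members of $\mathcal G$ are, in the limit, jointly Gaussian and independent of any finitely many coefficients $z(j)$.*

**Proof.** We use Chatterjee's second order Poincaré inequality [3, Theorem 2.2]. Let $X$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment. Its total variation distance from the Gaussian law with the same mean and variance is at most

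$$2\sqrt5\,(\mathbb E\|\nabla X\|^4)^{1/4}(\mathbb E\|\nabla^2X\|^4)^{1/4}/\operatorname{Var}X.$$

Regard a diffuse $G$ as a function of $(g,n/\sigma)$. Its gradient is bounded, and its Hessian has norm at most $c(\|\nabla^2G\|+\|\nabla_zG\|_\infty)$, which tends to zero in $L^4$. Adding a fixed linear combination of entries $g(j)$ leaves the Hessian unchanged. Hence every linear combination of diffuse variables and entries of $g$ has a Gaussian limit, possibly degenerate.

Moreover, $\operatorname{Cov}(G,g(j))=\mathbb E[\psi_l'(g(j))\,\partial G/\partial z(j)]\to0$. This proves the lemma for diffuse variables. Both Gaussianity and independence persist under approximation in mean square. □

The next lemma holds for arbitrary weights. A related central limit theorem, for one layer with weakly correlated weights, appears in [8]. In the appendices we put $y_0=z$ and $W_{t0}=V_tA$, so that $u_t=V_tn+\sum_{0\le s<t}W_{ts}y_s$.

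**Lemma 3.** *For a smooth scheme there are bounded deterministic matrices $J_{s's}$ with the following property. Given $X=v^Tn+\sum_{s=0}^tw_s^Ty_s$, define, for $s=t,\dots,0$,*

$$f_s=w_s+\sum_{s<s'\le t}J_{s's}^T(w_{s'}-\ell_{s'}),\qquad \ell_s=f_s^\sharp.\tag{A.2}$$

*Then $G=X-\sum_{s=0}^t\ell_s^Ty_s$ is diffuse.*

**Proof.** With $\circ$ denoting the entry-wise product, define the back-propagated vectors

$$\delta_s=w_s-\ell_s+\sum_{s<s'\le t}W_{s's}^T\big(\varphi_{s'}'(u_{s'})\circ\delta_{s'}\big).\tag{A.3}$$

Solving this recursion gives

$$\delta_s=w_s-\ell_s+\sum_{s<s'\le t}\hat J_{s's}^T(w_{s'}-\ell_{s'}).$$

The random matrices $\hat J_{s's}$ have uniformly bounded norm and do not depend on the coefficient vectors. Take $J_{s's}=\mathbb E\hat J_{s's}$. Then $\|\delta_s\|\le c$ everywhere, and $\mathbb E\delta_s=f_s^\flat$ is flat.

The chain rule gives

$$\nabla_zG=\delta_0,\qquad \nabla^2G=\sum_{s=1}^t(\nabla u_s)^T\operatorname{diag}\big(\varphi_s''(u_s)\circ\delta_s\big)\nabla u_s.$$

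The Jacobians $\nabla u_s$ are bounded. It therefore suffices to prove that $\|\delta_s\|_\infty\to0$ in probability for every $s$.

We use downward induction. Put $\beta=\max_{s'>s}\|\delta_{s'}\|_\infty$, with $\beta=0$ when $s=t$. Differentiating (A.3), from the top layer down, shows that $\|\nabla\delta_s\|\le c\beta$. Let $U_i=\delta_s(i)-\mathbb E\delta_s(i)$. Applying (A.1) to $U_i$ and to $U_i^2$ gives

$$\mathbb EU_i^4=(\mathbb EU_i^2)^2+\operatorname{Var}(U_i^2)\le c\,\mathbb E\beta^2\,\mathbb EU_i^2+c\,\mathbb E[\beta^2U_i^2].$$

Since $\sum_iU_i^2\le c$ everywhere, summation yields

$$\mathbb E\|\delta_s-\mathbb E\delta_s\|_\infty^4\le c\,\mathbb E\beta^2\to0.$$

As $\mathbb E\delta_s$ is flat, the induction is complete. □

## Appendix B. Proof of Theorem 3.1 in the smooth case

Here and in Appendix C, we modify (3.3) by subtracting from $\bar z_k$ its mean. Appendix D removes this modification. Define

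$$h_k=r_k-z,\qquad q_k=\bar z_k-z,\qquad d_k=\eta(r_k;\Gamma_k)-z,$$

$$\zeta_k=\sigma^{-2}A^Tn+P_kq_k,\qquad M_k=I-D_{k-1}C_{k-1}.$$

Substitution in (3.1)–(3.3) gives

$$\hat z_k-z=C_k\zeta_k,\tag{B.1}$$

$$\Gamma_kh_k=D_{k-1}C_{k-1}\zeta_{k-1}-P_{k-1}q_{k-1}=\sigma^{-2}A^Tn-M_k\zeta_{k-1},\tag{B.2}$$

$$P_kq_k=\Omega_k^{-1}d_k-\Gamma_kh_k+\text{const},\qquad \zeta_k=M_k\zeta_{k-1}+\Omega_k^{-1}d_k+\text{const}.\tag{B.3}$$

The vectors $q_k,\zeta_k,h_k$ have mean zero. Each $r_k(j)$ is centered with bounded variance, so the subtracted means have bounded entries. The modified iteration is thus a smooth scheme.

The map $P\mapsto C(P)$ is Lipschitz in spectral norm on compact sets of positive group values. Hence (D2) holds uniformly on such sets, and $\mu(M_k),\mu(M_k^T)\to0$. After discarding $o(K)$ indices by Markov's inequality, we find that

$$M_k^Te_j\text{ and }M_ke_j\text{ are flat for a.e. }j.\tag{B.4}$$

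**Lemma 4.** *For every fixed $k\ge0$:*

*(a) If $k\ge1$, then for a.e. $j$ we have $h_k(j)\in\mathcal G$ and $\langle h_k(j),h_m(i)\rangle=\lim\Gamma_k^{-1}(j,i)$ for all $i$ and $1\le m\le k$.*

*(b) For a.e. $j$, the variable $q_k(j)$ is orthogonal to $\mathcal G$.*

*(c) $\operatorname{Cov}(q_k,n)\approx0$, and $\operatorname{Cov}(q_k,q_m)\approx P_k^{-1}$ for $0\le m\le k$.*

*(d) For a.e. flat $w$, both $w^Tq_k$ and $w^T\zeta_k$ belong to $\mathcal G$.*

**Proof.** For $k=0$ we have $q_0=-z$, and the claims follow from (D1) and Lemma 2. Let $k\ge1$, and assume them for smaller indices.

*Step 1: claim (a).* By (B.2), (B.4) and claim (d) for $k-1$, we have $h_k(j)\in\mathcal G$ for a.e. $j$.

In the next two displays, unprimed symbols without a subscript carry the index $k-1$, and primed ones the index $m-1$. By the induction hypothesis (c),

$$\operatorname{Cov}(\zeta,\zeta')\approx C'^{-1},\quad \operatorname{Cov}(\zeta,q')\approx I,\quad \operatorname{Cov}(q,\zeta')\approx P^{-1}P',\quad \operatorname{Cov}(q,q')\approx P^{-1}.$$

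The first expression in (B.2) then gives

$$\operatorname{Cov}(\Gamma_kh_k,\Gamma_mh_m)\approx DCD'-DCP'-P'C'D'+P'=\Gamma_m-M_k\Gamma_m+P'M_m^T.$$

For a.e. $j$, the $j$th row of the negligible remainder tends to zero, and the $j$th rows of the last two terms are flat. This proves (a).

*Step 2: the scalar limit.* By (a) and Lemma 2, for a.e. $j$ the vector $(z(j),h_1(j),\dots,h_k(j))$ converges in law to $(Z,\xi_1,\dots,\xi_k)$. The $\xi_m$ are jointly Gaussian and independent of $Z$, and $\xi_m-\xi_k$ is independent of $\xi_k$.

Let $\gamma,\omega,p$ be the limits of the $j$th diagonal entries of $\Gamma_k,\Omega_k,P_k$. Then $\operatorname{Var}\xi_k=1/\gamma$, and the limits of $d_k(j)$ and $q_k(j)$ are

$$d=\eta(Z+\xi_k;\gamma)-Z,\qquad Q_k=(d/\omega-\gamma\xi_k)/p.$$

Define $Q_m$ likewise, with $Q_0=-Z$.

The error $d$ is orthogonal to every function of $Z+\xi_k$. It is therefore also orthogonal to every function of $Z+\xi_m$, and in particular to $Q_m+Z$. Hence

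$$\mathbb E[dZ]=-\omega,\qquad \mathbb E[d\,\xi_k]=\omega,\qquad \mathbb E[dQ_m]=\omega.$$

It follows that $\mathbb E[Q_k\xi_k]=0$.

Any $G\in\mathcal G$ is a multiple of $h_k(j)$ plus a member of $\mathcal G$ that is, in the limit, independent of $(z(j),h_k(j))$. This proves (b).

Claim (b) at index $m$ gives $\mathbb E[Q_m\xi_k]=0$, so $\mathbb E[Q_kQ_m]=1/p$. For a.e. $i$ and $j$ with $i\ne j$, the variables $q_k(j)$ and $q_m(i)$ are independent in the limit, by (a) and Lemma 2. Therefore

$$\langle q_k(j),q_m(i)\rangle=\lim P_k^{-1}(j,i)\qquad\text{for a.e. }i,j\text{ and }0\le m\le k.\tag{B.5}$$

*Step 3: claim (c) for $m<k$.* Since $w^Tn\in\mathcal G$, claim (b) and Lemma 1(c) give $\operatorname{Cov}(q_k,n)\approx0$. Next apply Lemma 1(c) to $\operatorname{Cov}(q_k,q_m)-P_k^{-1}$. Coordinate vectors are covered by (B.5). For a.e. flat $w$, we have $w^Tq_m\in\mathcal G$, which is orthogonal to $q_k(j)$. Also $e_j^TP_k^{-1}w\to0$.

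*Step 4: claim (d).* Let $w$ be flat. Apply Lemma 3 to $w^Tq_k=w^T\bar z_k-w^Tz$ in the reference scheme. Since $\ell_k=w^\sharp\to0$, we obtain $w^Tq_k=G+R$ with $G$ diffuse. Here $R$ can be approximated by finite combinations of variables $q_m(i)$, where $m<k$ and $i$ is a peak of one of the $f_s$.

By (A.2), the $f_s$ arise from $w$ through finitely many sums, operations $\sharp$, and products with bounded matrices that do not depend on $w$. By Lemma 1(b), for a.e. $w$ all their peaks satisfy any prescribed a.e. condition.

We may thus assume that each of these $q_m(i)$ is orthogonal to $G$, by (b). By Step 3 we may also assume that

$$\langle q_m(i),w^Tq_k\rangle=\lim e_i^TP_k^{-1}w=0.$$

So $R=w^Tq_k-G$ is orthogonal to its own approximations, and $\langle R,R\rangle=0$. This proves (d).

*Step 5.* With (d) available, the argument of Step 3 applies to $m=k$ as well. □

Claim (c) gives $\operatorname{Cov}(\zeta_k)\approx C_k^{-1}$. Together with (B.1), this proves Theorem 3.1 for the modified iteration in the smooth case.

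We record one further fact. The mean subtracted from $\bar z_k(j)$ is bounded, and for a.e. $j$ it tends to $\mathbb E[Q_k+Z]=0$. Lemma 1(c), applied to the diagonal matrix of these means, shows that their squared norm is $o(K)$.

## Appendix C. Proof of Theorem 4.1 in the smooth case

Fix a smooth scheme. Let $\mathcal Y_t$ be the space of variables $v^Tb+\sum_{s=1}^tw_s^Ty_s$. Its members are functions of $b$. Call a variable *simple* if it equals $G+\ell^Tz$, with $G$ diffuse and $\ell$ peaked.

**Lemma 5.** *For $t\ge1$, every entry of $y_t$ can be approximated arbitrarily well by variables $\Phi(Y_1,\dots,Y_m)$. Here $m$ is finite, $\Phi$ has bounded Lipschitz constant, and the $Y_i$ are simple members of $\mathcal Y_{t-1}$.*

**Proof.** The entry is $\varphi(u)$ with $u\in\mathcal Y_{t-1}$. By Lemma 3,

$$u=Y+\sum_{s=1}^{t-1}\ell_s^Ty_s,\qquad Y=G+\ell_0^Tz.$$

The variable $Y$ is simple, and it belongs to $\mathcal Y_{t-1}$ by subtraction. The $\ell_s$ are peaked and $\operatorname{Cov}(y_s)$ is bounded, so the sum can be approximated using finitely many entries of earlier layers. Apply induction to those entries, add a constant to match the mean of $u$, and use that $\varphi$ is Lipschitz. □

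**Lemma 6.** *We have $\operatorname{Cov}(b,\zeta_k)\approx0$ for $k\ge0$, and $\operatorname{Cov}(y_t,\zeta_k)\approx0$ for $1\le t\le k$.*

**Proof.** By Lemma 4(c) and $q_0=-z$,

$$\operatorname{Cov}(b,\zeta_k)=A+\big(A\operatorname{Cov}(z,q_k)+\operatorname{Cov}(n,q_k)\big)P_k\approx A-A=0.$$

We proceed by induction on $t$, for all $k\ge t$ at once. By the induction hypothesis, for a.e. $w$,

$$w^T\zeta_k\ \text{ and }\ w^T\zeta_{k-1}\ \text{ are orthogonal to }\mathcal Y_{t-1}.\tag{C.1}$$

By Lemmas 1(c) and 5, it suffices to prove

$$\langle w^T\zeta_k,\Phi(Y_1,\dots,Y_m)\rangle=0\tag{C.2}$$

for all simple $Y_i=G_i+\ell_i^Tz$ in $\mathcal Y_{t-1}$, and for a.e. $w$ that is flat or a coordinate vector. The a.e. conditions used below come only from (C.1), (B.4) and Lemma 4. They do not depend on $\Phi$ or on the $Y_i$.

*Flat vectors.* Suppose that $R\in\mathcal G$ is orthogonal to $\mathcal Y_{t-1}$. By Lemma 2 it is orthogonal to $\ell_i^Tz$, and hence to $G_i$. By Lemma 2 again, $R$ is independent of $(Y_1,\dots,Y_m)$ in the limit. Thus

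$$\langle R,\Phi(Y_1,\dots,Y_m)\rangle=0.\tag{C.3}$$

For a.e. flat $w$, this applies to $R=w^T\zeta_k$, by Lemma 4(d) and (C.1).

*Coordinate vectors.* Let $w=e_j$ and put $R=(M_k^Te_j)^T\zeta_{k-1}$. For a.e. $j$, this variable lies in $\mathcal G$ and is orthogonal to $\mathcal Y_{t-1}$, by (B.4), Lemma 4(d) and (C.1). So it satisfies (C.3). In view of (B.3), it remains to prove that $d_k(j)$ is orthogonal to $\Phi(Y_1,\dots,Y_m)$.

Write $h=h_k(j)$, $\gamma=\lim\Gamma_k(j,j)$ and $\lambda_i=\ell_i(j)$. Since $Y_i$ is a function of $b=Az+n$, Gaussian integration by parts in $n$ gives

$$\sigma^{-2}\operatorname{Cov}(a_j^Tn,Y_i)=\mathbb E[a_j^T\nabla_bY_i]=\mathbb E\frac{\partial Y_i}{\partial z(j)}=\lambda_i+o(1).$$

The last equality holds because $G_i$ is diffuse. By (B.2), $\Gamma_k(j,j)\,h=\sigma^{-2}a_j^Tn-R$. Since $R$ is orthogonal to $Y_i$, we get $\langle h,Y_i\rangle=\lim\lambda_i/\gamma$.

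Now $h\in\mathcal G$ is orthogonal to $\ell_i^Tz$, and $\langle h,h\rangle=1/\gamma$. Hence $G_i-\lambda_ih$ is orthogonal to $h$. Consider

$$Y_i-\lambda_ir_k(j)=(G_i-\lambda_ih)+(\ell_i-\lambda_ie_j)^Tz.$$

The last vector is peaked and vanishes at $j$. By Lemma 2, the family of these $m$ variables is independent of $(z(j),h)$ in the limit.

In the limit, then, $\Phi(Y_1,\dots,Y_m)$ is a function of $Z+\xi_k$ and of variables independent of $(Z,\xi_k)$. The posterior mean error $d$ is orthogonal to every such function. This proves (C.2). □

Apply Lemma 6 both to $F$ and to the reference scheme. It gives $\operatorname{Cov}(F(b)-H\hat z_k,\zeta_k)\approx0$. Since $\zeta_k$ is centered, (B.1) and the Cauchy–Schwarz inequality for the Frobenius norm yield

$$\mathbb E\big[(F(b)-H\hat z_k)^T(H\hat z_k-Hz)\big]=\operatorname{tr}\big(\operatorname{Cov}(F(b)-H\hat z_k,\zeta_k)\,C_kH^T\big)=o(K).$$

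Expanding $\|F(b)-Hz\|^2$ proves (4.1) in the smooth case.

## Appendix D. Removing the smoothness assumptions

Put $\|X\|_*=\limsup(\mathbb E\|X\|^2/K)^{1/2}$. By the quantile transform, write $z(j)=\psi_l(g(j))$ with $\psi_l$ square integrable under the Gaussian law. Choose smooth functions $\psi_l^\epsilon$, constant outside a compact set, with mean zero and within $\epsilon$ of $\psi_l$ in mean square. Set $z^\epsilon(j)=\psi_l^\epsilon(g(j))$ and $b^\epsilon=Az^\epsilon+n$. Then

$$\|z-z^\epsilon\|_*+\|b-b^\epsilon\|_*\le c\epsilon.$$

A superscript $\epsilon$ marks the modified iteration for these priors and data.

*Scalar functions.* The posterior weight $e^{-\gamma(Z-r)^2/2}$ decreases with $(Z-r)^2$, so reweighting by it lowers the mean of $(Z-r)^2$. Therefore

$$|\eta(r;\gamma)-r|^2\le r^2+\mathbb EZ^2,\tag{D.1}$$

and the same holds for $\eta^\epsilon$.

The function $\eta$ is the ratio of the expectations of $Ze^{-\gamma(Z-r)^2/2}$ and $e^{-\gamma(Z-r)^2/2}$. Both integrands are Lipschitz in $Z$, uniformly for $(r,\gamma)$ in compact subsets of $\mathbb R\times(0,\infty)$. Hence $\eta^\epsilon\to\eta$ locally uniformly.

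With (D.1) and uniform integrability, this gives $\mathrm{mmse}^\epsilon\to\mathrm{mmse}$ locally uniformly. By induction on $k$, all matrices of the iteration converge in spectral norm as $\epsilon\to0$, uniformly along the sequence of problems.

*The iteration.* Let $\eta$ and $\eta^\epsilon$ now carry the parameters of step $k$ in their respective iterations. For any $\theta>0$ and $R\ge1$ there is a $\Lambda$ such that, for all small $\epsilon$ and all $r,r'$,

$$|\eta(r)-\eta^\epsilon(r')|^2+|\eta^\epsilon(r)-\eta^\epsilon(r')|^2\le\theta+\Lambda|r-r'|^2+c\,r'^2\,\mathbf 1\{|r'|>R\}.\tag{D.2}$$

The constant $c$ is independent of $\theta$, $R$ and $\epsilon$. When $|r'|\le R$ and $|r-r'|$ is small, (D.2) follows from locally uniform convergence and continuity. In the other cases it follows from (D.1).

Suppose that $\|\bar z_{k-1}-\bar z_{k-1}^\epsilon\|_*\to0$ as $\epsilon\to0$. Then $\|r_k-r_k^\epsilon\|_*\to0$. Apply (D.2) to the entries of $r_k$ and $r_k^\epsilon$, take expectations, and average over $j$.

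By Lemma 4(a), along any ultrafilter and for a.e. $j$, the limiting law of $r_k^\epsilon(j)$ is that of $Z^\epsilon+\xi$, with $\xi$ Gaussian of bounded variance. The remaining entries have bounded second moments for fixed $\epsilon$, and do not affect the limiting average. The averaged last term of (D.2) is therefore small for large $R$, uniformly in small $\epsilon$.

Let $\epsilon\to0$, and then $\theta\to0$ and $R\to\infty$. The subtracted means have squared norm $o(K)$, so we obtain $\|\bar z_k-\bar z_k^\epsilon\|_*\to0$. By induction,

$$\|\hat z_k-\hat z_k^\epsilon\|_*\to0\qquad(\epsilon\to0).\tag{D.3}$$

Theorem 3.1 follows from (D.3) and Appendix B.

The second term on the left of (D.2) gives the same approximation for the unmodified iteration that is built from the smooth priors but run on $b$. That iteration is a scheme of depth $k$, which proves the converse in Theorem 4.1. For bounded priors, $H\hat z_k$ is itself a scheme.

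*The competing scheme.* Convolve each curve of $F$ with a Gaussian of standard deviation $\epsilon$. The new curve is within $B\epsilon$ of the old one, remains $B$-Lipschitz, and has second derivative at most $B/\epsilon$ in magnitude. The resulting smooth scheme $F^\epsilon$ satisfies

$$\|F(b)-F^\epsilon(b^\epsilon)\|_*\le c\epsilon,$$

with $c$ independent of $\epsilon$. Apply Appendix C to $F^\epsilon$ and the smooth priors, and let $\epsilon\to0$ using (D.3). All vectors involved have finite $\|\cdot\|_*$, so each term of the identity passes to the limit. This proves (4.1). □
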